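# Optimal Discretization Rates for Energy-Based Operators in Function Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal rate at which a discretized Energy-Based Operator (EBO) converges to its continuum limit. Let the inputs range over a ball of $H^s$ in dimension $n<2s$, and let the components of the network have smoothness $r\ge1$, where $r=1$ means Lipschitz. With $M$ quadrature nodes, the optimal worst-case error has order $M^{-\gamma}$, where

$$\gamma=\min\Big\{\frac sn,\ \frac12+\frac rn-\frac1{2s}\Big\}.$$

Stratified quadrature with nonnegative weights attains this rate, for kernel layers and softmax attention, simultaneously over all inputs and parameters in bounded sets. Nothing is assumed about the regularity of the latent functions. A single EBO shows that no quadrature rule does better. The same result holds for the $j$-th derivative of the energy, $j\le r-1$, with $r-j$ in place of $r$, and it gives a rate for the predictions made by energy minimization. This improves the discretization invariance theorem of Nam, Cheon, Shin and Kwon, whose exponent on this class is at most $\min\{r/n,\ s/n-1/2\}$.

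## 1 Introduction

Energy-Based Operators, introduced by Nam et al. [1], use a neural operator [2] to assign a scalar energy to a target function given a context function. A prediction is obtained by descending this energy. In computation every integral becomes a quadrature sum. Training and inference both adapt to the chosen nodes, so the resulting error has to be controlled uniformly over parameters and inputs.

The discretization invariance theorem [1, Theorem 4.1] gives the rate $M^{-p/n}$ when the kernels, the latent functions and the per-point energy are bounded in $C^p$ [1, Assumption B.2]. For general components of smoothness $r$ and general inputs in $H^s$, this can be guaranteed only if $p\le r$ and $p<s-n/2$. For softmax attention, [1, Proposition B.16] proves consistency without a rate, with the supremum over inputs taken outside the expectation.

We show that the smoothness of the latent functions does not determine the optimal rate. A latent function may be only as smooth as the activation, but it comes from a fixed network and a smoother input. The family of all latent functions is therefore much smaller than a ball of that smoothness, and local quadrature errors can cancel for the whole family at once. We find the exact size of this gain.

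The paper makes three contributions:

- We prove the rate $M^{-\gamma}$ without Assumption B.2, for kernel and attention layers of any depth. The exponent $\gamma$ exceeds $1/2$ in every dimension.
- We prove a matching lower bound for all quadrature rules, with no logarithmic gap.
- We extend both bounds to derivatives of the energy and deduce a rate for iterative energy minimization.

## 2 Energy-Based Operators

Let $\Omega_X=[0,1]^{n_x}$ and $\Omega_Y=[0,1]^{n_y}$ carry probability measures $\lambda_X,\lambda_Y$ with bounded densities. A bounded Lipschitz domain is covered by scaling it into the cube, using its normalized indicator as the density, and extending the inputs. The context and target spaces are

$$\mathcal H_X=H^{s_x}(\Omega_X;\mathbb R^d),\qquad \mathcal H_Y=H^{s_y}(\Omega_Y;\mathbb R^m),\qquad \frac{s_x}{n_x}\ge\frac{s_y}{n_y}>\frac12 .$$

The threshold $1/2$ makes point evaluation continuous. The ordering of the two ratios can always be arranged by lowering $s_y$.

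For $r>0$ and a map $\Phi$ on a closed cube, let $\|\Phi\|_r$ be the sum of the sup norms of its derivatives of order at most $\lceil r\rceil-1$ and the Hölder seminorms, of exponent $r+1-\lceil r\rceil\in(0,1]$, of the highest of these. Let $\|\Phi\|_0$ be the sup norm. A map between Euclidean spaces is *of class* $\mathrm{Lip}^r$ if $\|\cdot\|_r$ is finite on every cube. Thus $\mathrm{Lip}^1$ means locally Lipschitz, and $C^p\subset\mathrm{Lip}^p$.

### 2.1 Operator Architecture

The parameter $\theta$ ranges over a compact subset $\Theta$ of a Euclidean space. We carry the parameter and the position as latent channels.

**Definition 2.1 (EBO of class $r$).** Let $r\ge1$, and let $F_t,\kappa_t^X,\kappa_t^Y$ for $1\le t\le T$, and the scalar head $Q$, be of class $\mathrm{Lip}^r$. Set $v^{(0)}(y)=(\theta,y,u(y))$ and

$$v^{(t)}(y)=F_t\Big(v^{(t-1)}(y),\ \int\kappa_t^X\big(v^{(t-1)}(y),x,f(x)\big)\,d\lambda_X(x),\ \int\kappa_t^Y\big(v^{(t-1)}(y),v^{(t-1)}(z)\big)\,d\lambda_Y(z)\Big).\tag{1}$$

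The energy is $\Psi_\theta(f,u)=\int Q(v^{(T)}(y))\,d\lambda_Y(y)$.

This includes the architecture of [1, Definition B.5] with $\mathrm{Lip}^r$ liftings, kernels, biases, activation and head. It also includes softmax self-attention and cross-attention (Appendix B.3).

### 2.2 Discretization

A *quadrature rule with $M$ nodes* is a probability measure with at most $M$ atoms. Replacing $\lambda_X,\lambda_Y$ everywhere by rules $\hat\lambda_X,\hat\lambda_Y$ with $M_X,M_Y$ nodes defines $\hat v^{(t)}$ and $\hat\Psi_\theta$. For an integer $0\le j\le r-1$, put

$$\mathrm{Err}_j(R)=\sup_{\theta\in\Theta}\ \sup_{\|f\|_{\mathcal H_X},\,\|u\|_{\mathcal H_Y}\le R}\big\|D_u^j\hat\Psi_\theta(f,u)-D_u^j\Psi_\theta(f,u)\big\|,$$

where the norm is that of $j$-linear forms on $\mathcal H_Y$. The energy error is $\mathrm{Err}_0$, and $\mathrm{Err}_1$ is the error of the gradient in $\mathcal H_Y$.

**Definition 2.2 (Stratified rule).** Let $\lambda$ be one of the reference measures, on $[0,1]^n$. Let $\mathcal P_k$ be the polynomials of degree at most $k$, and let $M\ge N_k:=\dim\mathcal P_k$. Divide the cube into closed cells $I$ of side $\delta=1/\lfloor(M/N_k)^{1/n}\rfloor$. A *stratified rule of degree $k$* is a sum $\hat\lambda=\sum_I\hat\lambda_I$ of independent random nonnegative measures such that:

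1. $\hat\lambda_I$ is supported on at most $N_k$ points of $I$;
2. $\hat\lambda_I$ agrees with $\lambda|_I$ on $\mathcal P_k$;
3. $\mathbb E\int g\,d\hat\lambda_I=\int_Ig\,d\lambda$ for every continuous $g$.

Such rules exist for every $k$ (Lemma A.1). For $k=0$ and Lebesgue measure, one can take one uniform point per cell with equal weights.

### 2.3 Score and Inference

Let $\Sigma$ be the covariance operator of the Gaussian reference measure on $\mathcal H_Y$. Following [1], the score is $-\Sigma\nabla_u\Psi_\theta$, and energy minimization with step size $h$ is

$$u^{(i+1)}=u^{(i)}-h\,\Sigma\nabla_u\Psi_\theta(f,u^{(i)}),\qquad 0\le i<K.\tag{2}$$

We write $\hat u^{(i)}$ for the iterates obtained from $\hat\Psi_\theta$ with the same initial function.

## 3 Related Works

**Neural operators.** Discretization invariance was formalized in [2], and our propagation of errors through layers follows [1, 2]. Lanthaler, Stuart and Trautner [3] proved the rate $M^{-s/n}$ for Fourier neural operators with smooth activations on periodic grids. This is the first branch of $\gamma$. Bendahi et al. [4] extended that analysis to state space kernels and ReLU-type activations. They work through the Sobolev regularity of the latent functions, which stops at order $3/2$ for ReLU. The second branch of $\gamma$ comes from cancellation and is not limited by latent regularity in this way.

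**Attention.** Calvello et al. [5] proved consistency of discretized continuum attention. Rates for independent tokens from a fixed distribution appear in [6, 7]. In our setting one set of nodes serves an infinite-dimensional ball of inputs, and the rate is faster than $M^{-1/2}$.

**Quadrature.** Bakhvalov [8] found the worst-case rate $M^{-r/n}$ for integrands of smoothness $r$, and the randomized rate $M^{-1/2-r/n}$ for one integrand at a time. Stratified rules go back to Haber [9]; see also [10]. Our term $1/(2s)$ is the exact cost of making the randomized bound uniform over a Sobolev ball of inputs. Temlyakov [11] studied uniform quadrature of the compositions $|w|^q$, with entropy bounds of exponent below $1/2$ and faster rates for even $q$.

Several tools below are classical. These are extreme points of moment sets [12] and the related idea of balanced sampling [13], chaining [14], bumps with random signs [8], four-wise independence [15], and the fourth moment method [16].

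## 4 Theoretical Analysis

We first give the upper bound, then the matching lower bound, and finally the consequence for inference. Write

$$\gamma(n,s,r)=\min\Big\{\frac sn,\ \frac12+\frac rn-\frac1{2s}\Big\},\qquad \mathcal R_r=M_X^{-\gamma(n_x,s_x,r)}+M_Y^{-\gamma(n_y,s_y,r)}.$$

Positive constants $c,C$ never depend on $M_X$, $M_Y$, or the nodes and weights.

### 4.1 Discretization Invariance

**Theorem 4.1 (Discretization invariance at the optimal rate).** *Let $\Psi_\theta$ be an EBO of class $r\ge1$, and let $R>0$. On each domain use a stratified rule of a fixed degree $k\ge(\lceil r\rceil-1)(\lceil s\rceil-1)$, where $s$ is the Sobolev index of that domain. With probability at least*

$$1-C\exp(-cM_X^{1/s_x})-C\exp(-cM_Y^{1/s_y}),\tag{3}$$

*every integer $0\le j\le r-1$ satisfies*

$$\mathrm{Err}_j(R)\le C\,\mathcal R_{r-j}.$$

*On the same event, $\|\hat v^{(t)}-v^{(t)}\|_\infty\le C\mathcal R_r$ for all layers and all these parameters and inputs.*

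The proof measures an integrand by its distance from piecewise polynomials on the cells. For $r\le s$ this distance is $O(\delta^r)$. For the difference of two integrands whose inputs are $\epsilon$-close, it is $O(\epsilon\delta^{r-1}+\delta^s)$ (Lemma B.4). Chaining can therefore start at input accuracy $\delta$, where the entropy has order $M^{1/s}$ (Lemma B.5). Derivatives of an EBO are again EBOs, so they need no separate estimate. The details are in Appendix B.2.

The method also improves the rate under the hypotheses of [1] themselves.

**Proposition 4.2 (Improvement under Assumption B.2).** *Suppose the hypotheses of [1, Theorem 4.1] hold with order $p<\min\{s_x,s_y\}$ on a compact set $\mathcal K\subset\mathcal H_X\times\mathcal H_Y$. For stratified rules of degree $p-1$, with probability tending to one as $M_X,M_Y\to\infty$,*

$$\sup_{\mathcal K}|\hat\Psi_\theta-\Psi_\theta|\le C\Big(M_X^{-\frac p{n_x}-\frac12(1-\frac p{s_x})}+M_Y^{-\frac p{n_y}-\frac12(1-\frac p{s_y})}\Big).$$

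### 4.2 Optimality

**Theorem 4.3 (Matching lower bound).** *Let $\lambda_X,\lambda_Y$ be Lebesgue measure, let $d=m=1$, and let $r\ge1$. There are an EBO of class $r$ with no free parameters and a radius $R$ such that*

$$\mathrm{Err}_j(R)\ge c\,\mathcal R_{r-j}$$

*for all integers $0\le j\le r-1$, all $M_X,M_Y\ge1$ and all quadrature rules with these numbers of nodes. The rules may depend on the EBO and may have signed weights summing to one.*

The network stores a family of sign patterns at every dyadic scale $\delta$, and finitely many moments of the input select one of them. An input bounded in $H^s$ can also switch the pattern on or off independently on blocks of side $\delta^{1/s}$. Every rule makes large block errors on some pattern, and the input keeps only the blocks whose errors have the same sign. See Appendix B.5.

Theorem 4.1 draws the nodes independently of the architecture. Some such condition is necessary, because no prescribed sequence of rules beats the exponent $r/n$ for all architectures.

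**Proposition 4.4 (Prescribed rules).** *Let $\lambda_Y$ be Lebesgue measure, and fix a rule with $M_Y$ nodes for each $M_Y$. Then some EBO of class $r$ has $\mathrm{Err}_0(1)\ge cM_Y^{-r/n_y}$ for infinitely many $M_Y$.*

### 4.3 Energy Minimization

**Corollary 4.5 (Convergence of predictions).** *In Theorem 4.1 let $r\ge2$, and fix $h$, $K$ and $\Sigma$. With probability at least (3), for suitable constants,*

$$\|\hat u^{(K)}-u^{(K)}\|_{\mathcal H_Y}\le C\,\mathcal R_{r-1}$$

*simultaneously for all $\theta\in\Theta$ and all $f,u^{(0)}$ of norm at most $R$.*

## 5 Examples

Table 1 compares exponents on one domain. For [1] we use the largest integer $p\ge1$ with $p\le r$ and $p<s-n/2$. Whenever such a $p$ exists we have $s>3/2$, and hence

$$\gamma(n,s,r)-\frac pn\ \ge\ \frac12-\frac1{2s}\ >\ \frac16 .$$

**Table 1: Exponent of $M^{-1}$ in the uniform energy error.**

| $n$ | $s$ | $r$ | [1], kernel layers | Optimal, kernel and attention layers |
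|---|---|---|---|---|
| 1 | 2 | 1 | 1 | **5/4** |
| 2 | 3 | 1 | 1/2 | **5/6** |
| 3 | 2 | 1 | not applicable | **7/12** |
| 3 | 3 | 1 | 1/3 | **2/3** |
| 3 | 4 | 2 | 2/3 | **25/24** |
| 2 | 4 | 4 | 1 | **2** |

For $r=1$, Theorem 4.1 allows degree zero. For Lebesgue measure, the optimal rate is then attained by one random point per cell, with ordinary softmax attention and mean pooling.

## 6 Conclusion

The optimal discretization exponent for EBOs of class $r$ on Sobolev balls is $\gamma(n,s,r)$. Stratified quadrature attains it, and the same formula governs the derivatives of the energy.

**Limitations.** Optimality refers to the whole class of architectures and to discretization by quadrature. A particular activation, or a scheme that first interpolates the inputs, may converge faster. The upper bound requires freedom to choose the nodes, and these nodes do not form an FFT grid. The constants depend on the architecture and on $R$, and in Corollary 4.5 also on $h$, $K$ and $\Sigma$.

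## A Stratified Quadrature

Fix $\Omega=[0,1]^n$ and a probability measure $\lambda$ with density at most $\Lambda$. Write $\mathcal E(g)=\int g\,d\hat\lambda-\int g\,d\lambda$.

**Lemma A.1 (Existence).** *Stratified rules of every degree exist, with nodes in the support of $\lambda$.*

*Proof.* On cells of measure zero take $\hat\lambda_I=0$. On any other cell, consider the nonnegative measures on $I\cap\operatorname{supp}\lambda$ that agree with $\lambda|_I$ on $\mathcal P_k$. They form a convex set that is compact and metrizable in the weak-* topology.

Suppose a member $\mu$ has more than $N_k$ points in its support. Then there are $N_k+1$ disjoint Borel sets of positive $\mu$-measure. Some nonzero combination $\phi$ of their indicators satisfies $|\phi|\le1$ and $\int P\phi\,d\mu=0$ for all $P\in\mathcal P_k$. So $\mu$ is the midpoint of the members $(1\pm\phi)\mu$. Hence extreme points are supported on at most $N_k$ points.

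Choquet's theorem [19] states that every point of a metrizable compact convex set in a locally convex space is the barycenter of a probability measure on its extreme points. Apply it to $\lambda|_I$, and draw $\hat\lambda_I$ from the resulting law, independently for each cell. □

For numbers $a_I$ indexed by the cells, let $\|a\|_\delta=(\delta^n\sum_Ia_I^2)^{1/2}$ be their root mean square. For continuous real $g$, define

$$E_I(g)=\min_{P\in\mathcal P_k}\|g-P\|_{L^\infty(I)},\qquad [g]_\delta=\big\|(E_I(g))_I\big\|_\delta\le\|g\|_\infty .$$

**Lemma A.2 (Error for one integrand).** *Every realization of a stratified rule satisfies $|\mathcal E(g)|\le2\Lambda[g]_\delta$ for all continuous $g$. For each fixed $g$ and $\tau>0$,*

$$\mathbb P\big(|\mathcal E(g)|>2\Lambda\tau\,\delta^{n/2}[g]_\delta\big)\le2e^{-\tau^2/2}.$$

*Proof.* The cell errors are independent and centered. Both $\hat\lambda_I$ and $\lambda|_I$ are nonnegative with mass $\lambda(I)\le\Lambda\delta^n$, and they agree on $\mathcal P_k$. The error on $I$ is therefore at most $2\Lambda\delta^nE_I(g)$ in absolute value. Cauchy–Schwarz gives the first claim, and Hoeffding's inequality gives the second. □

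## B Theoretical Analysis

### B.1 Preliminaries and Notation

When working on one domain we write $n,s,M,\delta$ for its data. Thus $s>n/2$ and $\delta\asymp M^{-1/n}$. We use three standard facts on the cube.

- **(F1) Sobolev embedding.** $H^s\subset C$. Also $H^a\subset L^q$ if $2\le q<\infty$ and $a\ge n/2-n/q$.
- **(F2) Entropy [17].** For $0<\epsilon\le1$, a bounded subset of $H^s$ has an $\epsilon$-net in the sup norm with at most $\exp(C\epsilon^{-n/s})$ elements.
- **(F3) Polynomial approximation [18].** Let $\rho_I(w)$ be the distance in $L^\infty(I)$ from $w$ to the polynomials of degree at most $\lceil s\rceil-1$. The Bramble–Hilbert lemma, (F1) and scaling give $\rho_I(w)\le C\delta^{s-n/2}|w|_{H^s(I)}$. Here $|\cdot|_{H^s}$ is the top-order seminorm, of Slobodeckij type for fractional $s$.

We also use Taylor's estimate. For $a>0$, a map $\Phi$ differs at $\xi$ from its Taylor polynomial of degree $\lceil a\rceil-1$ at $\xi_0$ by at most $C\|\Phi\|_a|\xi-\xi_0|^a$.

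**Definition B.1 (Regular family).** Let $(\mathcal A,\mathsf d)$ be a metric space and $U$ a closed cube. A family $(\Phi_\alpha)_{\alpha\in\mathcal A}$ of maps from $U$ to a Euclidean space is *regular*, with constant $A$, if

$$\|\Phi_\alpha\|_r\le A,\qquad\|\Phi_\alpha-\Phi_{\alpha'}\|_{r-1}\le A\,\mathsf d(\alpha,\alpha').$$

**Lemma B.2 (Operations on regular families).** *Regularity is preserved by concatenating families, by averaging families with a common constant against a probability measure, and by composing on the left with a fixed map $F$ of class $\mathrm{Lip}^r$. The new constant depends only on the old constants, $F$, $U$, $r$ and the dimensions.*

*Proof.* The first two claims follow from the triangle inequality. For the third, the chain rule bounds $\|F\circ\Phi_\alpha\|_r$. If $r=1$, the difference bound follows from the Lipschitz property of $F$. If $r>1$, write

$$F\circ\Phi_\alpha-F\circ\Phi_{\alpha'}=\Big(\int_0^1DF\circ\big(\tau\Phi_\alpha+(1-\tau)\Phi_{\alpha'}\big)\,d\tau\Big)(\Phi_\alpha-\Phi_{\alpha'}).$$

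The first factor is bounded in $\|\cdot\|_{r-1}$, because $DF$ is of class $\mathrm{Lip}^{r-1}$ and the inner map is bounded in $\|\cdot\|_r$. The product rule completes the proof. □

### B.2 Discretization Invariance

**Lemma B.3 (Oscillation on cells).** *Let $w$ be vector-valued with $\|w\|_{H^s}\le A$, and let $\omega_I(w)$ be the diameter of $w(I)$. For $r\ge1$,*

$$\|\rho(w)\|_\delta\le C\delta^s,\qquad\|\omega(w)^r\|_\delta\le C\delta^{\min\{r,s\}}.$$

*Proof.* The first bound follows from (F3) and $\sum_I|w|_{H^s(I)}^2\le|w|_{H^s(\Omega)}^2$. By (F1), all $\rho_I$ and $\omega_I$ are bounded by a constant. If $s\le1$, the polynomials in (F3) are constants. Then $\omega_I^r\le C\omega_I\le 2C\rho_I$, which gives the second bound.

Let $s>1$ and $q=\min\{r,s\}\ge1$. Since

$$\frac n2\Big(1-\frac1q\Big)\le s\Big(1-\frac1q\Big)\le s-1,$$

(F1) bounds $\nabla w$ in $L^{2q}$. Let $P$ attain $\rho_I(w)$, and let $\bar w$ be the Lebesgue average of $w$ on $I$. Equivalence of norms on polynomials and the Poincaré inequality give

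$$\|P-\bar w\|_{L^\infty(I)}\le C\delta^{-n}\int_I|P-\bar w|\le C\Big(\rho_I+\delta^{1-n}\int_I|\nabla w|\Big).$$

Now $\omega_I\le2\rho_I+2\|P-\bar w\|_{L^\infty(I)}$. Using boundedness of $\rho_I,\omega_I$ and Jensen's inequality, we obtain

$$\omega_I^r\le C\omega_I^q\le C\rho_I+C\delta^q\Big(\delta^{-n}\int_I|\nabla w|^{2q}\Big)^{1/2}.$$

The root mean square of the right side is at most $C(\delta^s+\delta^q)\le C\delta^q$. □

**Lemma B.4 (Compositions and their increments).** *Let $(\Phi_\alpha)$ be a real-valued regular family on $U$. Let $w_\alpha:\Omega\to U$ satisfy $\|w_\alpha\|_{H^s}\le A$ and $\|w_\alpha-w_{\alpha'}\|_\infty\le A\,\mathsf d(\alpha,\alpha')$. If $k\ge(\lceil r\rceil-1)(\lceil s\rceil-1)$, then $g_\alpha=\Phi_\alpha\circ w_\alpha$ satisfies*

$$[g_\alpha]_\delta\le C\delta^{\min\{r,s\}}.\tag{4}$$

*If also $r\le s$, then*

$$[g_\alpha-g_{\alpha'}]_\delta\le C\big(\mathsf d(\alpha,\alpha')\,\delta^{r-1}+\delta^s\big).\tag{5}$$

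*Proof.* **Step 1: Polynomial outer maps.** Let $\Pi$ be a polynomial of degree at most $\lceil r\rceil-1$ with bounded coefficients, and let $w$ be bounded in $H^s$. If $P$ attains $\rho_I(w)$, then $|P|\le2\|w\|_\infty$ on $I$ and $\Pi\circ P\in\mathcal P_k$. Since $\Pi$ is Lipschitz on bounded sets,

$$E_I(\Pi\circ w)\le C\rho_I(w).\tag{6}$$

**Step 2: One composition.** Let $\Pi$ be the Taylor polynomial of $\Phi_\alpha$ at a point of $w_\alpha(I)$. Taylor's estimate and (6) give $E_I(g_\alpha)\le C(\omega_I(w_\alpha)^r+\rho_I(w_\alpha))$. Lemma B.3 yields (4).

**Step 3: Increments.** Put $\epsilon=\mathsf d(\alpha,\alpha')$. If $r=1$, then $\|g_\alpha-g_{\alpha'}\|_\infty\le C\epsilon$, which implies (5). If $r>1$, write

$$\Phi_\alpha(\xi)-\Phi_{\alpha'}(\xi')=\Gamma(\xi,\xi')(\xi-\xi')+(\Phi_\alpha-\Phi_{\alpha'})(\xi'),$$

where $\Gamma(\xi,\xi')=\int_0^1D\Phi_\alpha(\tau\xi+(1-\tau)\xi')\,d\tau$ satisfies $\|\Gamma\|_{r-1}\le C$.

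Let $W=(w_\alpha,w_{\alpha'})$. Replace $\Gamma$ and $\Phi_\alpha-\Phi_{\alpha'}$ by their Taylor polynomials of degree $\lceil r\rceil-2$ at a point of $W(I)$, and keep the factor $\xi-\xi'$. The result is a polynomial $\Pi(\xi,\xi')$ of degree at most $\lceil r\rceil-1$ with bounded coefficients.

Both remainders carry a factor $\epsilon$. The first does because $|w_\alpha-w_{\alpha'}|\le A\epsilon$, and the second because $\|\Phi_\alpha-\Phi_{\alpha'}\|_{r-1}\le C\epsilon$. Together with (6), this gives

$$E_I(g_\alpha-g_{\alpha'})\le C\big(\epsilon\,\omega_I(W)^{r-1}+\rho_I(W)\big).$$

By Jensen's inequality and Lemma B.3, $\|\omega(W)^{r-1}\|_\delta\le\|\omega(W)^r\|_\delta^{1-1/r}\le C\delta^{r-1}$. This proves (5). □

**Lemma B.5 (Chaining).** *Suppose $\mathcal A$ has an $\epsilon$-net of size at most $\exp(A\epsilon^{-n/s})$ for every $\epsilon\in(0,1]$. Let $0<\beta\le b$ and $0<\epsilon_0\le1$, and let continuous real functions $g_\alpha$ satisfy*

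$$[g_\alpha]_\delta\le Ab,\qquad[g_\alpha-g_{\alpha'}]_\delta\le A\Big(\frac b{\epsilon_0}\,\mathsf d(\alpha,\alpha')+\beta\Big).$$

*Then a stratified rule satisfies, with probability at least $1-\exp(-\epsilon_0^{-n/s})$,*

$$\sup_\alpha|\mathcal E(g_\alpha)|\le C\big(\beta+b\,\delta^{n/2}\epsilon_0^{-n/(2s)}\big),$$

*where $C$ depends only on $A,\Lambda,n,s$.*

*Proof.* Let $\epsilon_i=2^{-i}\epsilon_0$, and let $L\ge0$ be the largest integer with $2^{-L}b\ge\beta$. Fix an $\epsilon_i$-net for each $i$, and let $\alpha_i$ be a point of it within distance $\epsilon_i$ of $\alpha$. Decompose

$$g_\alpha=g_{\alpha_0}+\sum_{i=1}^L(g_{\alpha_i}-g_{\alpha_{i-1}})+(g_\alpha-g_{\alpha_L}).$$

The last term has seminorm at most $3A\beta$. By Lemma A.2, its error is at most $C\beta$ for every realization.

As $\alpha$ varies, the term of level $i\in\{0,\dots,L\}$ ranges over at most $\exp(2A\epsilon_i^{-n/s})$ functions. Each has seminorm at most $4A2^{-i}b$. Apply the tail bound of Lemma A.2 to all of them, with

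$$\tau_i^2/2=(2A+1)\epsilon_i^{-n/s}+i+2 .$$

The total failure probability is at most $\sum_{i\ge0}2e^{-i-2}\exp(-\epsilon_0^{-n/s})\le\exp(-\epsilon_0^{-n/s})$. Since $\tau_i\le C\epsilon_i^{-n/(2s)}$, outside this event these levels contribute at most

$$C\,b\,\delta^{n/2}\epsilon_0^{-n/(2s)}\sum_{i\ge0}2^{-i(1-n/(2s))}.$$

The series converges because $s>n/2$. □

*Proof of Theorem 4.1.* **Step 1: The latent functions are regular compositions.** Let $\mathcal A$ be the set of triples $\alpha=(\theta,f,u)$ in the definition of $\mathrm{Err}_0(R)$, with metric

$$\mathsf d(\alpha,\alpha')=|\theta-\theta'|+\|f-f'\|_\infty+\|u-u'\|_\infty .$$

Put $w_\alpha(y)=(y,u(y))$. These maps are bounded in $H^{s_y}$, and by (F1) their ranges lie in one cube $U$. We claim that

$$v_\alpha^{(t)}=\Phi_\alpha^t\circ w_\alpha\quad\text{for a regular family }(\Phi^t_\alpha)\text{ on }U.\tag{7}$$

For $t=0$ take $\Phi^0_\alpha(\xi)=(\theta,\xi)$. Suppose (7) holds for $t-1$. Then $\alpha\mapsto v_\alpha^{(t-1)}(z)$ is bounded and Lipschitz, uniformly in $z$. The same holds for $\alpha\mapsto(x,f(x))$, uniformly in $x$. Viewed as constant functions of $\xi$, these are regular families with a common constant. Define

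$$\Phi^t_\alpha(\xi)=F_t\Big(\Phi^{t-1}_\alpha(\xi),\ \int\kappa^X_t\big(\Phi^{t-1}_\alpha(\xi),x,f(x)\big)d\lambda_X(x),\ \int\kappa^Y_t\big(\Phi^{t-1}_\alpha(\xi),v^{(t-1)}_\alpha(z)\big)d\lambda_Y(z)\Big).$$

This family is regular by Lemma B.2, and (1) gives (7).

**Step 2: Uniform quadrature of the continuum integrands.** Let $\zeta$ range over a cube containing all values of the functions $v^{(t-1)}_\alpha$. Consider the scalar components of

$$x\mapsto\kappa_t^X(\zeta,x,f(x)),\qquad z\mapsto\kappa_t^Y\big(\zeta,v_\alpha^{(t-1)}(z)\big),\qquad z\mapsto Q\big(v^{(T)}_\alpha(z)\big).\tag{8}$$

Index them by $(\zeta,f)$, $(\zeta,\alpha)$ and $\alpha$, respectively. By Lemma B.2 and (7), each family satisfies the hypotheses of Lemma B.4. For the first family the inner map is $x\mapsto(x,f(x))$.

By (F2), the first index set has entropy $O(\epsilon^{-n_x/s_x})$. The other two have entropy $O(\epsilon^{-n_y/s_y})$, since $n_x/s_x\le n_y/s_y$. The finite-dimensional variables contribute only $O(1+\log(1/\epsilon))$.

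Fix one family and use the data of its domain. If $r\ge s$, then (4) and Lemma A.2 bound all its errors by $C\delta^s$. If $r<s$, apply Lemma B.5 with $b=\delta^r$, $\epsilon_0=\delta$ and $\beta=\delta^s$. With probability at least $1-\exp(-\delta^{-n/s})$, all its errors are at most

$$C\big(\delta^s+\delta^{r+n/2-n/(2s)}\big).$$

In both cases the bound is at most $CM^{-\gamma(n,s,r)}$. There are finitely many families. Hence, with probability at least (3), every function in (8) has quadrature error at most $C\mathcal R_r$.

**Step 3: Propagation through the layers.** All measures involved are probability measures. By induction, $v^{(t)}$ and $\hat v^{(t)}$ are bounded by a constant independent of the rules. Every component of the network is Lipschitz on the resulting bounded sets.

Let $e_t=\sup_\alpha\|\hat v_\alpha^{(t)}-v_\alpha^{(t)}\|_\infty$, so that $e_0=0$. In each discrete integral of layer $t$, replacing $\hat v^{(t-1)}$ by $v^{(t-1)}$ changes the value by at most $Ce_{t-1}$. The new integrand belongs to (8), with $\zeta=v^{(t-1)}(y)$. Replacing the rule by the reference measure then changes the value by at most $C\mathcal R_r$. Thus

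$$e_t\le C(e_{t-1}+\mathcal R_r),\qquad \mathrm{Err}_0(R)\le C(e_T+\mathcal R_r).$$

Induction proves the claims for the latent functions and for $j=0$.

**Step 4: Derivatives.** Let $1\le j\le r-1$. All components are $C^j$. Pointwise composition with a $C^j$ map is $C^j$ on spaces of continuous functions on a compact set, and integration is bounded and linear. By (F1), both energies are therefore $C^j$ on $\mathcal H_Y$.

For a direction $\phi\in\mathcal H_Y$, let $\dot v^{(t)}=D_uv^{(t)}[\phi]$, so that $\dot v^{(0)}=(0,0,\phi)$. Omitting the index $t-1$, the derivatives of the two integrals in (1) are

$$\int D_1\kappa_t^X\big(v(y),x,f(x)\big)\dot v(y)\,d\lambda_X(x),\qquad\int D\kappa_t^Y\big(v(y),v(z)\big)\big[\dot v(y),\dot v(z)\big]\,d\lambda_Y(z).$$

The function $\dot v^{(t)}$ is obtained by applying $DF_t$ to $\dot v^{(t-1)}$ and these two integrals. Hence $(v,\dot v)$ obeys a recursion of the form (1) with components of class $\mathrm{Lip}^{r-1}$.

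With the head $DQ(v)\dot v$, this exhibits $D_u\Psi_\theta(f,u)[\phi]$ as an EBO of class $r-1$ with target $(u,\phi)$. Its discretization is $D_u\hat\Psi_\theta(f,u)[\phi]$, because the computation is the same for any measures.

Repeat this construction, differentiating only in $u$. It shows that $D^j_u\Psi_\theta(f,u)[\phi_1,\dots,\phi_j]$ is an EBO of class $r-j$ with target $(u,\phi_1,\dots,\phi_j)$. Steps 1–3 bound its error by $C\mathcal R_{r-j}$, uniformly over unit directions. A union bound over $j$ finishes the proof. □

*Proof of Proposition 4.2.* In the notation of [1, Definition B.5], the integrands are

$$\kappa^{(t)}_{YX}(y,\cdot)h_f,\qquad \kappa^{(t)}_{YY}(y,\cdot)v^{(t-1)},\qquad Q\circ v^{(T)}.$$

By hypothesis they are bounded in $C^p$, so Taylor's estimate gives $[g]_\delta\le C\delta^p$. The liftings are Lipschitz in the function values, and the kernels, activation and head are Lipschitz. Hence the first family is Lipschitz in $(y,f)$, and the others are Lipschitz in $(y,f,u)$, in the sup norm [1, Lemma B.9].

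The entropy bounds of Step 2 hold because $\mathcal K$ is bounded. Lemma B.5 with $b=\epsilon_0=\delta^p$ and $\beta=\delta^{p+n/2}$ bounds the errors by $C\delta^{p+(n/2)(1-p/s)}$. The failure probability is at most $C\exp(-\delta^{-pn/s})$ on each domain. Step 3 uses only Lipschitz continuity in the latent variables, so it applies unchanged. □

### B.3 Softmax Attention

For a self-attention head, take

$$\kappa^Y(\zeta,\zeta')=e^{\langle W_Q\zeta,\,W_K\zeta'\rangle}\,(W_V\zeta',\,1),$$

and let $F_t$ divide the first block of the integral by its last coordinate. Cross-attention is obtained in the same way from $\kappa^X$, with $\zeta'$ replaced by the lifted context. The matrices may be read from the channels that store $\theta$.

Only the division is not globally of class $\mathrm{Lip}^r$. An attention output is a convex combination of value vectors. By induction, for inputs of norm at most $R+1$, all latent values are bounded independently of the probability measures used. All denominators are therefore at least some $c_0>0$.

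Replace $x\mapsto1/x$ by a smooth function on $\mathbb R$ that agrees with it on $[c_0,\infty)$. This changes neither the continuum energy nor any discretized energy on those inputs. Theorem 4.1 thus applies to attention EBOs.

### B.4 Stability of Energy Minimization

*Proof of Corollary 4.5.* By Step 4 above, $D_u\Psi_\theta(f,u)[\phi]$ is an EBO of class $r-1\ge1$. By the boundedness argument in Step 3, both $\nabla_u\Psi_\theta$ and $\nabla_u\hat\Psi_\theta$ are bounded on balls, independently of the rules. Induction in (2) gives a deterministic radius $R'\ge R$ that bounds both sequences for $K$ steps.

Step 1, applied to this derivative EBO, shows that $D_u\Psi_\theta(f,u)[\phi]$ is Lipschitz in $u$ on that ball, uniformly over unit $\phi$. Hence $\nabla_u\Psi_\theta$ is Lipschitz there in $\mathcal H_Y$, with some constant $L$. The errors $a_i=\|\hat u^{(i)}-u^{(i)}\|_{\mathcal H_Y}$ satisfy $a_0=0$ and

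$$a_{i+1}\le(1+hL\|\Sigma\|)\,a_i+h\|\Sigma\|\,\mathrm{Err}_1(R').$$

Theorem 4.1 with radius $R'$ gives the claim. □

### B.5 Optimality

We first work on $[0,1]^n$ with Lebesgue measure $\lambda$ and a scalar input $w$. In this subsection rules may have signed weights that sum to one. Put $L=4n+1$ and fix the following smooth functions:

- $\varphi\ge0$, compactly supported in $(0,1)^n$, with integral one;
- $\psi\ge0$, compactly supported in $(0,1)^n$, equal to one on $[1/4,3/4]^n$;
- $\eta_1,\dots,\eta_L\ge0$, with disjoint supports in $\{y_1<1/2\}$ and $\int\eta_l^2\,d\lambda=1$;
- $\Xi$, compactly supported in $(-1/4,1/4)^L$, equal to one on $[-1/8,1/8]^L$;
- $\vartheta$, compactly supported in $(1/2,2)$, with $\vartheta(\tau)=e^{\tau-1}$ near $\tau=1$;
- $\chi$, with $\chi(\tau)=e^\tau$ for $\tau\le-1$ and $\chi(\tau)=0$ for $\tau\ge-1/2$.

For a cube $I$, let $\varphi_I$ and $\psi_I$ be the copies of $\varphi$ and $\psi$ translated and dilated to $I$, with unchanged height. Any sum of such copies over distinct dyadic cubes of side $\ell$ has $H^s$ norm at most $C\ell^{-s}$. This follows by interpolating between the bound $C$ in $L^2$ and the bound $C\ell^{-\lceil s\rceil}$ in $H^{\lceil s\rceil}$.

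**Blocks and tiles.** Suppose $s>1$. For dyadic $\delta$, let $\ell$ be the dyadic number with $\delta^{1/s}\le\ell<2\delta^{1/s}$. Choose a dyadic $\delta_0$ such that $4\delta\le\ell\le1/2$ whenever $\delta\le\delta_0$.

A *block* is a dyadic cube of side $\ell$ in $\{y_1\ge1/2\}$. Its concentric cube of side $\ell/2$ consists of $(\ell/(2\delta))^n$ dyadic cubes of side $\delta$, which we call its *tiles*. There are $\frac12(2\delta)^{-n}$ tiles in total.

**Sign patterns.** Identify the tiles with distinct elements of the finite field with $\delta^{-n}$ elements. For each polynomial $\pi$ of degree at most three over this field, put $\sigma_{\pi,I}=(-1)^{\operatorname{tr}\pi(I)}$, where $\operatorname{tr}$ is the trace to $\mathbb F_2$.

By Lagrange interpolation, these signs are unbiased and four-wise independent when $\pi$ is uniform. For real $x_I$, the sum $Z=\sum_I\sigma_{\pi,I}x_I$ therefore has $\mathbb EZ^2=\sum_Ix_I^2$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$ gives

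$$\mathbb E_\pi\Big|\sum_I\sigma_{\pi,I}x_I\Big|\ge\frac1{\sqrt3}\Big(\sum_Ix_I^2\Big)^{1/2}.\tag{9}$$

There are $\delta^{-4n}$ polynomials. Label them bijectively by the points

$$a_\pi\in\delta\big(\{1\}\times\{0,\dots,\delta^{-1}-1\}^{4n}\big)\subset[0,1]^L .$$

**The energy.** For $(y,a,\tau)\in\mathbb R^n\times\mathbb R^L\times\mathbb R$, define

$$G(y,a,\tau)=\chi(\tau)+\sum_{\substack{\delta\le\delta_0\\ \text{dyadic}}}\ \sum_\pi\ \sum_{\text{tiles }I}\sigma_{\pi,I}\,\delta^r\,\varphi_I(y)\,\Xi\Big(\frac{a-a_\pi}\delta\Big)\,\vartheta\Big(\frac\tau\delta\Big).\tag{10}$$

If $s\le1$, omit the series and put $\delta_0=1/2$. In both cases $G=0$ for $\tau\ge2$. With $\eta=(\eta_1,\dots,\eta_L)$, set

$$J(w)=\int G\Big(y,\int\eta\,w\,d\lambda,\ w(y)\Big)\,d\lambda(y),$$

and define $\hat J$ by using a rule $\hat\lambda$ in both integrals. The functional $J$ is a one-layer EBO in the sense of [1, Definition B.5], with affine lifting, smooth self kernel, identity activation and head $G$.

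**Lemma B.6 (Regularity of the head).** *The function $G$ is of class $\mathrm{Lip}^r$.*

*Proof.* The terms of the series have disjoint supports. Different tiles are separated in $y$, and different patterns are separated in $a$. Different scales are separated by the condition $a_1\in(3\delta/4,5\delta/4)$.

Each term is $\pm\delta^r$ times a translate of a fixed bump dilated by $\delta$. Its derivatives of order $i\le\lceil r\rceil-1$ are $O(\delta^{r-i})$, so the series converges uniformly together with these derivatives. The relevant Hölder seminorm of each term is bounded by a common constant. Any two points meet the supports of at most two terms, so the seminorm of the sum is at most twice that constant. □

**Lemma B.7 (Lower bound on one domain).** *There are $R_0,c>0$ with the following property. For every rule with $M\ge1$ nodes and every integer $0\le j\le r-1$, some $w$ with $\|w\|_{H^s}\le R_0$ satisfies*

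$$|d_j(w)|\ge cM^{-\gamma(n,s,r-j)},\qquad\text{where }\ d_j(w)=\frac{d^j}{dt^j}\Big|_{t=0}\big(\hat J(w+t)-J(w+t)\big).$$

*Proof.* Let $\delta\le\delta_0$ be the largest dyadic number with $(2\delta)^{-n}\ge4M$. Then $\delta\ge cM^{-1/n}$. Call a dyadic cube of side $\delta$ *empty* if its interior contains no node. At least half of all these cubes are empty. When $s>1$, at least half of the tiles are empty as well.

If $\max w<-1$, only the term $\chi$ contributes for small $t$. Hence

$$d_j(w)=\mathcal E(e^w)\qquad\text{whenever }\max w<-1.\tag{11}$$

**Step 1: The exponent $s/n$.** Take $w=-2-\delta^s\sum_{I\text{ empty}}\varphi_I$, which is bounded in $H^s$. It equals $-2$ at every node, so (11) gives

$$d_j(w)=e^{-2}\int\Big(1-\exp\Big(-\delta^s\sum_{I\text{ empty}}\varphi_I\Big)\Big)d\lambda\ \ge\ c\,\delta^s .$$

If $s\le1$, then $n=1$ and $\frac32-\frac1{2s}-s=\frac{(2s-1)(1-s)}{2s}\ge0$. Thus $\gamma(1,s,r-j)=s$, and the lemma is proved in this case.

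Assume $s>1$ from now on. It remains to find a bounded $w$ with

$$|d_j(w)|\ge c\,\delta^{\,r-j+n/2-n/(2s)}.\tag{12}$$

**Step 2: Rules with inaccurate moments.** Suppose $|\mathcal E(\eta_l^2)|>\delta/16$ for some $l$. Take $w=-2+\log(1+\eta_l^2/\|\eta_l\|_\infty^2)$, one of finitely many fixed smooth functions. Its maximum is less than $-1$, so (11) gives $|d_j(w)|\ge c\delta$. This implies (12), because the exponent in (12) is at least one. We may therefore assume that

$$|\mathcal E(\eta_l^2)|\le\delta/16\qquad\text{for all }l.\tag{13}$$

**Step 3: Selecting a pattern and a set of blocks.** For a pattern $\pi$ and a set $S$ of blocks, both at scale $\delta$, put

$$w=a_\pi\cdot\eta+\delta\sum_{B\in S}\psi_B\ \ge0 .$$

Then $\|w\|_{H^s}\le C+C\delta\ell^{-s}\le C$. By disjointness of supports, $\int\eta\,w\,d\lambda=a_\pi$. By (13), $\int\eta\,w\,d\hat\lambda$ is within $\delta/16$ of $a_\pi$ in every coordinate.

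For small $t$, both moment vectors of $w+t$ are therefore within $\delta/8$ of $a_\pi$. Only the terms of (10) with this $\delta$ and this $\pi$ contribute, and their factor $\Xi$ equals one. On the tiles of a block $B$ we have $w=\delta$ if $B\in S$, and $w=0$ otherwise. The factor $\vartheta$ there equals $e^{t/\delta}$ or $0$, respectively. Consequently,

$$d_j(w)=\delta^{r-j}\sum_{B\in S}Z_B(\pi),\qquad Z_B(\pi)=\sum_{\text{tiles }I\subset B}\sigma_{\pi,I}\,\mathcal E(\varphi_I).$$

**Step 4: Aligning the block errors.** Let $m_B$ be the number of empty tiles of $B$. Then $m_B\le(\ell/(2\delta))^n$ and $\sum_Bm_B\ge\frac14(2\delta)^{-n}$. Every empty tile has $\mathcal E(\varphi_I)=-\delta^n$. By (9),

$$\mathbb E_\pi\sum_B|Z_B(\pi)|\ \ge\ \frac{\delta^n}{\sqrt3}\sum_B\sqrt{m_B}\ \ge\ \frac{\delta^n}{\sqrt3}\Big(\frac{2\delta}\ell\Big)^{n/2}\sum_Bm_B\ \ge\ c\Big(\frac\delta\ell\Big)^{n/2}.$$

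Choose a pattern $\pi$ that attains at least this average. Let $S$ be either the blocks with $Z_B(\pi)>0$ or those with $Z_B(\pi)<0$, whichever gives the larger absolute sum. Then $|d_j(w)|\ge c\,\delta^{r-j}(\delta/\ell)^{n/2}$. Since $\ell<2\delta^{1/s}$, this proves (12). Taking the better of this input and the input of Step 1 proves the lemma. □

*Proof of Theorem 4.3.* Construct $J_X$ and $J_Y$ as above on the two domains, and set

$$\Psi(f,u)=J_Y(u)+\int J_X\big(f+u(y)\big)\,d\lambda_Y(y).$$

This has the form (1) with two layers. The first layer computes the moments of $u$ and of $x\mapsto f(x)+u(y)$. The second computes the outer integral of $J_X$, and the head adds the integrand of $J_Y$. By Lemma B.6, this EBO has class $r$.

Fix the rules and $j$, and evaluate $D_u^j$ with every direction equal to the constant function $1$.

First take $u=w$ from Lemma B.7 on $\Omega_Y$, and $f\equiv3+\|w\|_\infty$. Near this input the second term of $\Psi$ vanishes for every choice of measures. The error is therefore at least $cM_Y^{-\gamma(n_y,s_y,r-j)}$.

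Next take $w$ from Lemma B.7 on $\Omega_X$, and put $u\equiv3$ and $f=w-3$. Near this input the first term vanishes. Since $\hat\lambda_Y$ has total mass one, the second term at $u+t$ equals $J_X(w+t)$ in the continuum and $\hat J_X(w+t)$ after discretization. The error is at least $cM_X^{-\gamma(n_x,s_x,r-j)}$.

All these inputs lie in a fixed ball, and the larger of the two bounds is at least $\frac c2\mathcal R_{r-j}$. □

*Proof of Proposition 4.4.* We use only one channel of $u$. For $\delta=4^{-i}$ with $i\ge1$, put $M_\delta=\delta^{-n_y}/2$. Let $\mathcal I_\delta$ be the set of dyadic cubes of side $\delta$ that are empty for the prescribed rule with $M_\delta$ nodes. It contains at least half of the cubes. Define

$$\Psi(f,u)=\int\sum_\delta\delta^r\,\vartheta\big(u(y)/\delta\big)\sum_{I\in\mathcal I_\delta}\varphi_I(y)\,d\lambda_Y(y).$$

The intervals $(\delta/2,2\delta)$ are disjoint, so the argument of Lemma B.6 shows that the head is of class $\mathrm{Lip}^r$. At $u\equiv\delta$, the continuum energy is at least $\delta^r/2$, while the rule with $M_\delta$ nodes returns zero. □
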